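# SELF-STOPPING OF MULTIPLICATIVE STEP CONTROL ON A REUSED SAMPLE IN SMOOTH CONVEX STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Uryas'ev [1] controls the step of a stochastic gradient method through the scalar product of two successive gradients. A constant $\Delta>0$ is subtracted from this product; it makes the steps summable and sets the accuracy. Every gradient in [1] is a fresh observation. In applications one often has only $n$ scenarios, which are used many times over. We ask whether $\Delta$ is still needed in that case, and how good the limit is for the true problem.

The answer depends on the order in which the scenarios are used. We consider smooth convex Lipschitz losses and the unnormalized form of the rule, with a sufficiently small gain and step ceiling. Suppose that the scenarios are reshuffled for each pass, or merely that none is drawn twice in succession. If the noise persists and the true minimizer is unique, then with $\Delta=0$ and with high probability the process converges, and its true error is $O(n^{-1/2}\ln^{3/2}n)$, even in infinite dimension. Under quadratic growth the same process has error $O(n^{-1}\ln^3 n)$. With independent draws, on the other hand, the true loss can tend to infinity almost surely.

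Related multiplicative rules appear in [2, 3]; the convergence theorem of [2] is one-dimensional and also needs a built-in downward drift. Minimizers of the sample average can be poor in high dimension [4]. Known remedies include prescribing the sum of the steps [5] and, for least squares, testing the residual [6]. Stopping when the sample gradient falls to its standard error was proposed in [7], without a risk bound. We show that the step rule carries out a test of this kind implicitly, and we bound the resulting risk. The rates themselves can be attained by methods designed for the purpose [8, 9]. Our proof combines the balance argument of [1] with a form of the dyadic decomposition of [10, 11] in which worst-case stability is replaced by the gradients actually encountered.

## PRELIMINARY REMARKS

This section is informal, and only its notation is used later. The task is to minimize $f(x)=MF(x,\theta)$, given independent scenarios $\theta_1,\dots,\theta_n$. Put

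$$f_i=F(\cdot,\theta_i),\qquad \bar f=\frac1n\sum_i f_i,\qquad v(x)^2=\frac1n\sum_i\|\nabla f_i(x)\|^2 .$$

For independent uniform indices $i,j$, the mean of $(\nabla f_i,\nabla f_j)$ is $\|\nabla\bar f\|^2\ge0$. For a uniform pair of distinct indices it is

$$\frac{n\|\nabla \bar f\|^2-v^2}{n-1}.$$

Excluding repetitions therefore acts like a constant $\Delta\approx v^2/n$. The step starts to decay when $\|\nabla\bar f\|$ reaches its standard error $v/\sqrt n$.

Deleting one scenario displaces the trajectory by roughly $n^{-1}\sum\rho_s v(x^s)$ at most, where $\rho_s$ are the steps. While $v\le\sqrt n\|\nabla\bar f\|$, this does not exceed $n^{-1/2}$ times the length of the mean trajectory. The process should thus come to rest before any single scenario has much influence on it.

## CONVERGENCE PROOF

In a separable Hilbert space, let

$$x^{s+1}=x^s-\rho_s\xi^s,\qquad \xi^s=\nabla f_{i_s}(x^s),\tag{1}$$

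$$\rho_{s+1}=\min\{\bar\rho,\ \rho_s\,a^{(\xi^{s+1},\xi^s)-\Delta}\},\qquad a>1,\quad 0<\rho_0\le\bar\rho .\tag{2}$$

The point $x^0$ is fixed. The indices are independent of the sample and follow one of three schemes:

- **(I)** they are independent and uniform;
- **(N)** $i_0$ is uniform, and $i_{s+1}$ is uniform among the indices other than $i_s$;
- **(P)** successive blocks of $n$ indices are independent uniform permutations.

Put $m=1$ for (N), $m=n$ for (P), and $\eta=\ln a$. We use the following conditions.

a) $F$ is measurable, $f$ is finite, and each $F(\cdot,\theta)$ is convex and has an $L$-Lipschitz gradient of norm at most $C$.

b) $n\ge4$ and $0\le\Delta\le C^2/n$.

c) For a sufficiently small absolute constant $c_0>0$,

$$mn\,\eta C^2\le c_0,\qquad m^2L\bar\rho\le c_0 .\tag{3}$$

Write $q(x)^2=v(x)^2+n\Delta$. The case of main interest is $\Delta=0$, where $q=v$. In this section the sample is fixed and $c$ denotes absolute constants.

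**THEOREM 1.** Let a)–c) hold for scheme (N) or (P). If $\bar f$ is bounded below and $q\ge\sigma>0$ everywhere, then

$$M\sum_{s=0}^\infty\rho_s\le\frac{cn}{\sigma^2}\Big(\bar f(x^0)-\inf\bar f+\frac{\bar\rho}{\ln a}\Big).$$

Under a) and b) alone, almost surely on the event $\sum\rho_s<\infty$ the iterates have a limit $x^\infty$, and

$$\|\nabla\bar f(x^\infty)\|^2\le \frac{q(x^\infty)^2}{n}\le\frac{2C^2}{n}\ \text{ for (N), (P)};\qquad \|\nabla\bar f(x^\infty)\|^2\le\Delta\ \text{ for (I)}.\tag{4}$$

We divide the process into stages of $m$ steps. For $k\ge1$ put

$$z^k=x^{km},\qquad t_k=m\rho_{km-1},\qquad Q_k^2=q(z^k)^2+\|\xi^{km-1}\|^2\le3C^2,\qquad b=\bar\rho/\eta .$$

Let $M_k$ denote expectation given $i_0,\dots,i_{km-1}$. These indices determine $z^k$, $t_k$ and $Q_k$.

**LEMMA 1.** Under a)–c), for (N) and (P), the steps of stage $k$ are within a factor 2 of $\rho_{km-1}$, and $z^{k+1}=z^k-t_kh^k$, where

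$$\|M_kh^k-\nabla\bar f(z^k)\|\le cQ_k/n,\qquad M_k\|h^k\|^2\le cQ_k^2,\qquad\|h^k\|\le2C .\tag{5}$$

There are also variables $W_k$, determined by $i_0,\dots,i_{km-1}$, such that

$$|W_k-\bar f(z^k)|\le2b,\qquad M_kW_{k+1}\le W_k-\frac{t_kQ_k^2}{16n}.\tag{6}$$

**Proof.** Abbreviate $z=z^k$, $\rho=\rho_{km-1}$, $u=\xi^{km-1}$, $Q=Q_k$, $v=v(z)$, $g_i=\nabla f_i(z)$, $\bar g=\nabla\bar f(z)$. A prime marks the next stage. Let $Z_s=(\xi^s,\xi^{s-1})-\Delta$. By (2),

$$\rho_s\le\rho_{s-1}e^{\eta Z_s},\qquad|\ln(\rho_s/\rho_{s-1})|\le\eta|Z_s|.$$

As in [1], we use $e^r\le1+r+r^2$ for $r\le1$.

*Scheme (N).* Let $i=i_{k-1}$. Then $h^k=(\rho'/\rho)\xi^k$, and (3) gives $|\rho'/\rho-1|\le1/n$ and $\|g_i\|\le2\|u\|$. Moreover,

$$M_k\xi^k=\bar g+\frac{\bar g-g_i}{n-1},\qquad v^2-\frac{4\|u\|^2}{n}\le M_k\|\xi^k\|^2\le2v^2 .$$

This proves (5).

Since $L\rho\le1$, we have $f_i(x^{k-1})-f_i(z)\ge\rho\|u\|^2/2$. Convexity of the other losses then gives

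$$\rho M_k(\xi^k,u)=\frac1{n-1}\sum_{j\ne i}(g_j,x^{k-1}-z)\le\frac{n}{n-1}\big(\bar f(x^{k-1})-\bar f(z)\big)-\frac{\rho\|u\|^2}{2(n-1)} .$$

Also $\eta Z_k^2\le2\eta C^2Q^2\le2c_0Q^2/n$. Set

$$W_k=\bar f(x^{k-1})+\frac{n-1}{n\eta}\rho-\frac{\rho\|u\|^2}{4n}.$$

The first part of (6) follows from (3). The second follows from

$$M_kW_{k+1}-W_k\le\frac\rho n\Big[-\frac{\|u\|^2}4-\frac{n\Delta}2-\frac18\Big(v^2-\frac{4\|u\|^2}n\Big)+2c_0Q^2\Big]\le-\frac{\rho Q^2}n\Big(\frac18-2c_0\Big).$$

*Scheme (P).* Sums and maxima over $s$ now refer to the $n$ steps of the stage. The quantity $D=\max_s\|\xi^s-g_{i_s}\|$ satisfies $D\le L\bar\rho\,n(v+D)$, so $D\le2c_0v/n$. Hence $\sum\|\xi^s\|^2\le2nv^2$ and $\sum|Z_s|\le2nQ^2$, and therefore $\rho_s/\rho=1+O(c_0/n)$.

Each index occurs exactly once, so $\|h^k-\bar g\|=O(c_0v/n)$. This proves (5). Together with (3), it also gives

$$\bar f(z')\le\bar f(z)-n\rho\|\bar g\|^2+O(c_0\rho Q^2).$$

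Let $Z=\sum Z_s$. Then $\eta Z^2\le12c_0Q^2$. Replacing each $\xi^s$ by $g_{i_s}$ changes $Z$ by $O(c_0v^2)$. Each of the $n-1$ adjacent pairs within the permutation is a uniform pair of distinct indices, so

$$M_kZ=(\bar g,u)+n\|\bar g\|^2-v^2-n\Delta+O(c_0Q^2).$$

Finally, $M_k\rho'\|u'\|^2\le\rho v^2(1+O(c_0))$. Set

$$W_k=\bar f(z)+\frac{\rho}{2\eta}+\frac{\rho\|u\|^2}{4}.$$

Using $(\bar g,u)\le\|\bar g\|^2+\|u\|^2/4$, we obtain

$$M_kW_{k+1}-W_k\le\rho\Big[-\frac{n-1}2\|\bar g\|^2-\frac{v^2}4-\frac{n\Delta}2-\frac{\|u\|^2}8+O(c_0Q^2)\Big].$$

Since $\rho=t_k/n$, this proves (6) for small $c_0$. ∎

**Proof of Theorem 1.** We have $\bar f(z^1)\le\bar f(x^0)+b$. Summing (6) gives

$$\sigma^2M\sum t_k\le16n\big(\bar f(x^0)-\inf\bar f+5b\big).$$

Since $\sum\rho_s\le m\bar\rho+2\sum t_k$ and $m\bar\rho\le2b/\sigma^2$, the first assertion follows.

If $\sum\rho_s<\infty$, then $x^s$ converges, the ceiling is eventually inactive, and $\sum_{s\le S}Z_s\to-\infty$. The frequencies of the pairs $(i_{s-1},i_s)$ obey the strong law of large numbers. Consequently $S^{-1}\sum_{s\le S}(\xi^s,\xi^{s-1})$ tends to

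$$\|\bar g\|^2,\qquad\frac{n\|\bar g\|^2-v^2}{n-1},\qquad\frac{(n+1)\|\bar g\|^2-v^2}{n}$$

for (I), (N), (P) respectively, with $\bar g$ and $v$ taken at $x^\infty$. This limit cannot exceed $\Delta$, which gives (4). ∎

## ACCURACY OF THE LIMIT

Inequality (4) concerns only $\bar f$. We now take the sample to be random and bound the error in $f$. Let $x^*$ minimize $f$, and let $Y$ solve $\dot Y=-\nabla f(Y)$, $Y(0)=x^0$.

**THEOREM 2.** For each $p\in(0,1)$ there are constants $K,K_1$, depending only on $p$, with the following property. Let a)–c) hold for scheme (N) or (P). Given $R>0$ and $0<\sigma\le C$, put

$$\lambda=\ln\frac{eC}\sigma,\qquad B=\{x:\|x-x^*\|\le KR\},\qquad\varepsilon=K_1\frac{CR}{\sqrt n}(\lambda\ln n)^{3/2}.$$

Assume that:

1) $\|Y(T)-x^*\|+CT/\sqrt n\le R$ for some $T\ge0$;

2) $\bar\rho\le\sigma R\ln a/\sqrt n$ and $n\ge K_1\lambda^2$;

3) with probability at least $1-p$, $q\ge\sigma$ throughout $B$;

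4) $f>f(x^*)+\varepsilon$ outside $B$.

Then, with probability at least $1-2p$, the steps are summable and $f(x^\infty)-f(x^*)\le\varepsilon$.

The bound contains neither the dimension nor $L$. Condition 1) holds with $T=0$ for every $R\ge\|x^0-x^*\|$, and it allows a much smaller $R$ when $Y$ converges quickly. If $\Delta>0$, condition 3) holds automatically with $\sigma=\sqrt{n\Delta}$.

For a fixed problem, condition 4) can be replaced by uniqueness of the minimizer, and the parameters can be chosen from $n$ alone.

**THEOREM 3.** Fix $x^0$ and a problem satisfying a) that has a unique minimizer $x^*$. Use scheme (N) or (P) with $\Delta=0$ and parameters such that

$$mn\ln a_n\to0,\qquad n\bar\rho_n/\ln a_n\to0 .$$

In each of the following cases, the probability that the steps are summable tends to 1, and the stated bound holds in probability.

A. If for every ball there is $\sigma>0$ such that $P(v\ge\sigma\text{ on the ball})\to1$, then

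$$f(x^\infty)-f(x^*)=O\big((\ln^3n/n)^{1/2}\big).$$

B. If $M\|\nabla F(x^*,\theta)\|^2>0$ and $f(x)-f(x^*)\ge\mu\|x-x^*\|^\kappa$ near $x^*$, where $\mu>0$ and $\kappa\ge2$, then

$$f(x^\infty)-f(x^*)=O\big((\ln^3n/n)^{\kappa/(2\kappa-2)}\big).$$

These powers of $n$ are the ones known to be optimal for $n$ independent stochastic gradients [8, 12]. The process is not given $\kappa$, $\mu$ or the noise level.

We first record two standard facts about gradient flows [13]. Let $\varphi$ be smooth and convex, and let $\dot y=-\nabla\varphi(y)$. For every $x$,

$$\|y(\tau)-x\|^2+2\tau\big(\varphi(y(\tau))-\varphi(x)\big)\le\|y(0)-x\|^2,\tag{7}$$

because the left side has a nonpositive derivative in $\tau$. Convexity at $x$ then gives

$$\|y(\tau)-x+\tau\nabla\varphi(x)\|^2\le\|y(0)-x\|^2+\tau^2\|\nabla\varphi(x)\|^2.\tag{8}$$

Lemmas 2–4 use the hypotheses of Theorem 2 except 4). From now on $c$ may depend on $p$. We take $K=30/p$ and choose $K_1$ last. Put $\delta=R/\sqrt n$. By (3) and 2),

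$$b\le\sigma\delta,\qquad t_k\le m\bar\rho\le\delta/(Cn).\tag{9}$$

Let $\tau_k=t_1+\dots+t_{k-1}$, and define the possibly infinite stopping times

$$k_0=\min\{k:\tau_k\ge T\},\qquad\nu=\min\{k\ge k_0:z^k\notin B\}.$$

**LEMMA 2.** Fix a sample for which $q\ge\sigma$ on $B$, and let $A=n^{-1/2}\sum_{k<\nu}t_kQ_k$. Then

$$MA\le cR\lambda,\qquad\tau_\nu\le\sqrt n\,(2R+A)/\sigma .$$

**Proof.** By 1) and (9), $\tau_{k_0}\le2R\sqrt n/C$. Hence the stages before $k_0$ contribute at most $4R$ to $A$. The bound on $\tau_\nu$ follows because $Q_k\ge\sigma$ for $k_0\le k<\nu$.

For such $k$, both $z^k$ and $z^{k+1}$ lie in the closed ball of radius $(K+1)R$ about $x^*$. Let $w$ minimize $\bar f$ on this ball, and put $V_k=W_k-\bar f(w)+2b$. At points of the ball,

$$0\le V_k\le\bar f(z^k)-\bar f(w)+4b.$$

Convexity, (5), (9) and $b\le\delta Q_k$ give

$$M_k\|z^{k+1}-w\|^2\le\|z^k-w\|^2-2t_kV_k+c\,\delta\,t_kQ_k .$$

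Let $r_k=\tau_k-\tau_{k_0}$ and $\Phi_k=2r_kV_k+\|z^k-w\|^2$. Since $r_{k+1}$ is known at the start of stage $k$, (6) yields

$$M_k\Phi_{k+1}\le\Phi_k-\frac{r_{k+1}t_kQ_k^2}{8n}+c\,\delta\,t_kQ_k .$$

Sum over $k_0\le k<\min(\nu,N)$, and over the same range set

$$S=\sum r_{k+1}t_kQ_k^2/n,\qquad A'=\sum t_kQ_k/\sqrt n.$$

When the range is nonempty, the initial value of $\Phi$ is at most $cR^2$ and its final value is nonnegative. Therefore $MS\le c_1(R^2+R\,MA')$, where $c_1$ depends only on $p$.

The terms with $r_{k+1}Q_k/\sqrt n\ge2c_1R$ contribute at most $S/(2c_1R)$ to $A'$. The remaining terms have $r_{k+1}<2c_1R\sqrt n/\sigma$, and they contribute at most

$$\int_0^{2c_1R\sqrt n/\sigma}\min\Big\{\frac{2C}{\sqrt n},\frac{2c_1R}r\Big\}\,dr=2c_1R\ln\frac{2eC}\sigma .$$

Thus $MA'\le R/2+MA'/2+cR\lambda$. Let $N\to\infty$. ∎

**Consequence.** For such a sample, the steps are almost surely summable on the event $\nu=\infty$. On that event we write $z^\nu=x^\infty$.

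For $J\subset\{1,\dots,n\}$ with $|J|\le2n/3$, let $\bar f_J$ be the mean of the $f_i$ with $i\notin J$. Let $y^J$ be its gradient flow from $x^0$, and put

$$d_J=\|z^\nu-y^J(\tau_\nu)\|.$$

For empty $J$ we write $y$ and $d$. The steps depend on all the scenarios, but the curve $y^J$ does not depend on those in $J$.

**LEMMA 3.** Fix a sample as in Lemma 2. Let $J$ be a uniform subset of size $j$, $0\le j\le2n/3$, independent of the process. Then

$$Md_J\le cR\lambda\sqrt{(j+1)/n}.$$

**Proof.** First fix $J$, and put

$$e_k=\|z^k-y^J(\tau_k)\|,\qquad\beta_k=\|M_kh^k-\nabla\bar f_J(z^k)\|.$$

We have $\|\nabla\bar f_J(z^k)\|^2\le3Q_k^2$. By (5) and (8),

$$M_ke_{k+1}^2\le\Big(\sqrt{e_k^2+3t_k^2Q_k^2}+t_k\beta_k\Big)^2+ct_k^2Q_k^2 .$$

Jensen's inequality and the triangle inequality now give

$$M_k\sqrt{e_{k+1}^2+\delta^2}\le\sqrt{e_k^2+\delta^2}+t_k\beta_k+ct_k^2Q_k^2/\delta .$$

By (9), $t_kQ_k/\delta\le2/n$ and $e_1\le\delta$. Summing, and using (5) and Fatou's lemma, we find

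$$Md_J\le2\delta+M\sum_{k<\nu}t_k\big(\|\nabla\bar f_J(z^k)-\nabla\bar f(z^k)\|+cQ_k/n\big).$$

At any point,

$$\nabla\bar f_J-\nabla\bar f=-\frac1{n-j}\sum_{i\in J}(\nabla f_i-\nabla\bar f).$$

For uniform $J$ the sum on the right has mean square at most $jv^2$. The left side therefore has mean norm at most $3\sqrt j\,v/n$. Averaging over $J$ and applying Lemma 2 completes the proof. ∎

**LEMMA 4.** With probability at least $1-2p$,

$$\|y(T)-x^*\|\le KR/3,\qquad\tau_\nu\le cR\lambda\sqrt n/\sigma,\qquad d\le cR\lambda/\sqrt n,\tag{10}$$

and

$$f(z^\nu)-f(x^*)\le\bar f(z^\nu)-\bar f(x^*)+cC\sqrt{\frac{\lambda\ln n}n}\,\big(\|z^\nu-x^*\|+R\lambda\ln n\big).\tag{11}$$

**Proof.** We compare the sample flow with the true flow, as is done for gradient descent in [14]. Monotonicity of $\nabla\bar f$ gives

$$\|y(T)-Y(T)\|\le\int_0^T\|\nabla\bar f(Y)-\nabla f(Y)\|\,d\tau.$$

The right side has mean at most $CT/\sqrt n$. Hence $M\|y(T)-x^*\|\le R$, and the first inequality in (10) fails with probability at most $p/10$.

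Discard the samples that violate 3). By Lemmas 2 and 3 and Markov's inequality, each of the other two inequalities in (10) then fails with probability at most $p/10$.

Order the indices at random, independently of everything else, and halve the list repeatedly, as evenly as possible. This gives nested partitions at levels $0,1,\dots,\lceil\log_2n\rceil$, the last consisting of singletons. Below, $\sum_J$ runs over the blocks of all positive levels, and $J'$ is the parent of $J$. To the block of level 0 assign the constant curve $x^*$.

The block sizes at each level sum to $n$. By Lemma 3, outside a further event of probability $p/10$,

$$\sum_J\sqrt{|J|}\,(d_J+\delta)\le cR\lambda\sqrt n\ln n .\tag{12}$$

Let $\psi_i=f-f_i$. For every $x$ and $\tau$ we have the telescoping identity

$$\sum_i[\psi_i(x)-\psi_i(x^*)]=\sum_i[\psi_i(x)-\psi_i(y^{\{i\}}(\tau))]+\sum_J\sum_{i\in J}[\psi_i(y^J(\tau))-\psi_i(y^{J'}(\tau))].\tag{13}$$

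Fix $\tau$ and $J$, and condition on the ordering and on the scenarios outside $J$. The terms of the innermost sum are then independent and centered. Each lies in an interval of length $2C\|y^J(\tau)-y^{J'}(\tau)\|$. By Hoeffding's inequality, their sum is at most

$$C\sqrt{2|J|\Lambda}\;\|y^J(\tau)-y^{J'}(\tau)\|\tag{14}$$

except with probability $e^{-\Lambda}$.

Take a fixed grid of spacing $\delta/C$ in the range allowed for $\tau_\nu$ by (10). It has at most $cn\lambda C/\sigma$ points, and there are at most $n\lceil\log_2n\rceil$ blocks. With $\Lambda=c\lambda\ln n$, the bound (14) holds for all blocks and grid points, except with probability $p/10$.

In (13) take $x=z^\nu$, and let $\tau$ be the last grid point not exceeding $\tau_\nu$. The flows have speed at most $C$, so $\|z^\nu-y^J(\tau)\|\le d_J+\delta$. Each block has at most two children, and each $\psi_i$ is $2C$-Lipschitz. Hence (13) is at most

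$$cC\sqrt\Lambda\Big(\sqrt n\,\|z^\nu-x^*\|+\sum_J\sqrt{|J|}\,(d_J+\delta)\Big).$$

Divide by $n$ and use (12) to obtain (11). ∎

**Proof of Theorem 2.** We work on the event of Lemma 4. For large $K_1$, condition 2) gives $d\le R$. We claim that

$$\|z^\nu-x^*\|\le(K+1)R,\qquad\bar f(z^\nu)-\bar f(x^*)\le cCR\lambda/\sqrt n .\tag{15}$$

Suppose first that $\nu=\infty$. If $k_0<\infty$, then $x^\infty\in B$. If $k_0=\infty$, then $\tau_\nu\le T$. Applying (8) from time $\tau_\nu$ to time $T$, and then (4), we get

$$\|y(T)-x^\infty\|\le d+2T\|\nabla\bar f(x^\infty)\|\le4R.$$

So again $x^\infty\in B$. In both cases convexity and (4) give the second inequality in (15).

Suppose now that $\nu<\infty$. If $\nu=k_0$, then (9) and (10) would give $\|z^\nu-x^*\|\le2R+KR/3\le KR$, contrary to the definition of $\nu$. Hence $z^{\nu-1}\in B$, and the first inequality in (15) holds. Furthermore,

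$$\|y(\tau_\nu)-x^*\|\ge(K-1)R>\|y(T)-x^*\|.\tag{16}$$

By (7), started at time $T$, this forces $\bar f(y(\tau_\nu))\le\bar f(x^*)$. Thus $\bar f(z^\nu)-\bar f(x^*)\le Cd$, and (15) is proved.

For large $K_1$, (11) and (15) give

$$f(z^\nu)\le f(x^*)+\varepsilon .\tag{17}$$

Condition 4), which has not been used so far, now excludes $\nu<\infty$. ∎

**Proof of Theorem 3.** Fix $p$. Conditions b) and c) hold for large $n$.

A. Take $T=0$ and $R=\|x^0-x^*\|+1$, and choose $\sigma\le C$ for the ball $B$. Conditions 1)–3) hold for large $n$, and $\varepsilon\to0$. By (17), it suffices to show that the intersection of $\{\nu<\infty\}$ with the event of Lemma 4 has probability tending to zero. On this intersection, for large $n$, the point $y(\tau_\nu)$ belongs to the nonrandom set

$$G_n=\{x:\|x-x^*\|\le(K+2)R,\ f(x)\le f(x^*)+2\varepsilon\}.$$

Balls are weakly compact, $f$ is weakly lower semicontinuous, and $x^*$ is its only minimizer. Therefore $\sup_{G_n}\|\Pi(x-x^*)\|\to0$ for every orthogonal projection $\Pi$ of finite rank.

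Put $X_n=\sqrt n\sup_{G_n}|(\nabla\bar f(x^*),x-x^*)|$. The vectors $\nabla f_i(x^*)$ are independent and centered, so

$$MX_n\le C\sup_{G_n}\|\Pi(x-x^*)\|+(K+2)R\,\big(M\|(I-\Pi)\nabla F(x^*,\theta)\|^2\big)^{1/2}.$$

Letting $n\to\infty$ and then $\Pi\uparrow I$ shows that $MX_n\to0$. On the intersection in question, however, (16), (7), convexity and (10) give

$$(K-1)^2R^2\le R^2+2\tau_\nu X_n/\sqrt n\le R^2+cR\lambda X_n/\sigma .$$

The probability of this inequality tends to zero.

B. Take

$$\sigma^2=\tfrac14M\|\nabla F(x^*,\theta)\|^2,\qquad R=c_2(\ln^3n/n)^{1/(2\kappa-2)},\qquad T=\frac{R\sqrt n}{2C},$$

where the constant $c_2$ is so large that $\mu(KR)^\kappa>\varepsilon$. For large $n$, condition 4) follows by convexity, and 2) follows from $R\ge n^{-1/2}$. Condition 3) follows from the law of large numbers and the bound $v(x)\ge v(x^*)-LKR$ on $B$.

Let the growth condition hold within distance $r_0$ of $x^*$. By convexity, $r=\|Y-x^*\|$ satisfies

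$$\dot r\le-\mu\min(r,r_0)^{\kappa-1}.$$

It therefore falls to $R/2$ within time $O(R^{2-\kappa}\ln n)$. Since $T$ is of order $R^{2-\kappa}\ln^{3/2}n$, condition 1) holds for large $n$, and Theorem 2 applies.

In both cases $p$ was arbitrary. ∎

The order of sampling is essential. Consider logistic regression in an infinite-dimensional space:

$$\theta=(\phi,\omega),\qquad F(x,\theta)=\ln\big(1+e^{-\omega(\phi,x)}\big),\qquad P(\omega=\pm1\mid\phi)=\frac1{1+e^{\mp(\phi,x^*)}} .$$

Here $\phi=\gamma/\|\gamma\|$, where $\gamma$ is a centered Gaussian vector with injective covariance.

**THEOREM 4.** This problem satisfies the hypotheses of Theorem 3A. Under scheme (I) with $\Delta=0$, however, $f(x^s)\to\infty$ almost surely, for all $n\ge4$, $a>1$ and $\bar\rho>0$.

**Proof.** Condition a) holds with $C=1$ and $L=1/4$. The difference $f(x)-f(x^*)$ is a mean Kullback–Leibler divergence and vanishes only at $x^*$. Also $\|\nabla F(x,\theta)\|\ge(1+e^{\|x\|})^{-1}$. This proves the first assertion.

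The vectors $\phi_1,\dots,\phi_n$ are almost surely linearly independent, and

$$x^s=x^0+\sum_i\alpha_i^s\omega_i\phi_i,$$

where the $\alpha_i^s\ge0$ are nondecreasing in $s$. At step $s$ their sum grows by $\rho_s\|\xi^s\|$. If this sum stayed bounded, then $x^s$ would be bounded and $\sum\rho_s$ would be finite. By (4) we would have $\nabla\bar f(x^\infty)=0$, contrary to linear independence. Hence $\|x^s\|\to\infty$ within a finite-dimensional subspace.

Each label has conditional probability at least $(1+e^{\|x^*\|})^{-1}$, so

$$f(x)\ge(1+e^{\|x^*\|})^{-1}M|(\phi,x)|.$$

The last expectation is a norm of $x$, and on that subspace it is equivalent to $\|x\|$. ∎

## SOME PRACTICAL REMARKS

Scheme (N) is obtained from (I) by discarding immediate repetitions, which are one draw in $n$ on average. Theorems 3 and 4 show that this small change can decide whether the method overfits. An analysis of such a step rule under independent sampling therefore need not describe an implementation that reshuffles.

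We used $\xi^s$ instead of the normalized direction $\xi_H^s=\xi^s/\|\xi^s\|$ of [1] because normalization biases the mean direction. Summability without $\Delta$ also holds in the normalized case. Take scheme (N) with

$$x^{s+1}=x^s-\rho_s\xi^s_H,\qquad\rho_{s+1}=\min\{\bar\rho,\rho_sa^{(\xi^{s+1},\xi_H^s)}\},$$

where $\xi^s_H=0$ if $\xi^s=0$. Assume a), $n\ge4$, and that $\bar f$ is bounded below. Assume also that at every point any $n-1$ of the norms $\|\nabla f_i\|$ have mean at least $\sigma>0$, and that $L\bar\rho\le\sigma/2$ and $n\eta C^2\le\sigma/8$. The calculation in Lemma 1 shows that $M[\bar f(x^s)+(n-1)\rho_s/(n\eta)]$ decreases at step $s\ge1$ by at least

$$\frac1nM\Big[\rho_s\Big(\|\xi^s\|-\frac{L\bar\rho}2-n\eta C^2\Big)\Big]\ge\frac{\sigma}{8n}M\rho_s,$$

since $M\rho_s\|\xi^s\|\ge e^{-2\eta C}\sigma M\rho_s$. Thus $M\sum\rho_s<\infty$. We claim no accuracy bound for this variant.

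All restrictions on $\ln a$ and $\bar\rho/\ln a$ are upper bounds, so a cautious choice of parameters does not weaken the error bound. The admissible steps are small, however. The theorems concern the limit, and we have not bounded the number of iterations needed to approach it.

## LITERATURE CITED

1. S. P. Uryas'ev, "Step control for direct stochastic-programming methods," Kibernetika, No. 6, 85–87 (1980).
2. A. Plakhov and P. Cruz, "A stochastic approximation algorithm with multiplicative step size adaptation," arXiv:math/0503434 (2005).
3. E. Amid, R. Anil, C. Fifty, and M. K. Warmuth, "Step-size adaptation using exponentiated gradient updates," arXiv:2202.00145 (2022).
4. S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Stochastic convex optimization," in: Proc. COLT (2009).
5. M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," in: Proc. ICML (2016).
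6. T. Jahn, L. Pillaud-Vivien, and A. Schertzer, "Minimax-optimal early stopping for SGD via the discrepancy principle," arXiv:2609.11273 (2026).
7. M. Mahsereci, L. Balles, C. Lassner, and P. Hennig, "Early stopping without a validation set," arXiv:1703.09580 (2017).
8. A. Juditsky and Yu. Nesterov, "Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization," Stoch. Syst., 4, No. 1, 44–80 (2014).
9. Y. Carmon and O. Hinder, "Making SGD parameter-free," in: Proc. COLT (2022).
10. V. Feldman and J. Vondrák, "High probability generalization bounds for uniformly stable algorithms with nearly optimal rate," in: Proc. COLT (2019).
11. O. Bousquet, Y. Klochkov, and N. Zhivotovskiy, "Sharper bounds for uniformly stable algorithms," in: Proc. COLT (2020).
12. A. Ramdas and A. Singh, "Optimal rates for stochastic convex optimization under Tsybakov noise condition," in: Proc. ICML (2013).
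13. H. Brezis, Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert, North-Holland, Amsterdam (1973).
14. I. Amir, R. Livni, and N. Srebro, "Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization," in: Proc. NeurIPS (2022).
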